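# On the CQ algorithm with random variable steps for split equality problems with unbounded operators and smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable step in Wang's CQ algorithm does not use the operator norms. We ask whether these norms need to be finite, and whether the choice of step lengths matters when they are not. Let $G(x,y)=Ax-By$ be closed and densely defined, and let $M=G^*G$. Suppose that the starting point and the unit normals of the constraint set satisfy $\|M^nz\|\le ch^n\mu_1\cdots\mu_n$, with $(\mu_n)$ nondecreasing. If $(\mu_n)$ grows at most polynomially and $\sum\mu_n^{-1/2}=\infty$, we construct random step lengths with which the algorithm converges weakly, almost surely, to a solution of each such consistent problem. They satisfy Wang's conditions, and their law depends only on $(\mu_n)$. If $\sum\mu_n^{-1/2}<\infty$, some such problem defeats every choice of steps, and every Krylov method. The usual lengths $(k+1)^{-p}$, $1/2<p\le1$, solve all these problems if and only if $\sum\mu_n^{-1}=\infty$.

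**Keywords** Split equality problem · CQ algorithm · Variable step · Unbounded operator · Random step

**Mathematics Subject Classifications** 47J25 · 47B25 · 65J10

## 1 Introduction

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A$ and $B$ be linear operators from $H_1$ and $H_2$ into a Hilbert space $H_3$. The split equality problem (SEP) of Moudafi [12] asks for a pair with

$$x\in C,\quad y\in Q,\quad Ax=By. \tag{1}$$

Byrne's CQ algorithm [3] and its constant-step extensions to (1) need an estimate of the operator norms. Following Yang [17], Wang [16] removed this need. With $r_k=Ax_k-By_k$, his algorithm stops if $r_k=0$ and otherwise computes

$$x_{k+1}=P_C(x_k-\tau_kA^*r_k),\qquad y_{k+1}=P_Q(y_k+\tau_kB^*r_k), \tag{2}$$

$$\tau_k=\varrho_k/N_k,\qquad N_k=\max(\|A^*r_k\|,\|B^*r_k\|). \tag{3}$$

The step lengths $\varrho_k>0$ are chosen in advance so that

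$$\sum_k\varrho_k=\infty,\qquad\sum_k\varrho_k^2<\infty. \tag{4}$$

Wang proved weak convergence for every such sequence, and experimented with power laws of exponent $p\in(1/2,1]$.

Although $\|A\|$ and $\|B\|$ are absent from (2)–(4), the proof uses their finiteness. Other norm-free rules [10, 18] are also analysed for bounded operators. Yet (2)–(3) makes sense for differential operators if the data are smooth. This raises a question: *does the algorithm still solve the SEP when the norms are infinite, and are all sequences in (4) then equally good?*

For linear equations with unbounded operators, the iterations of Ramm [15] use resolvents. The work closest to ours is that of Caruso and Michelangeli [4] (see also [5, Theorem 3.1]). They prove convergence of the conjugate gradient method for a nonnegative self-adjoint operator $M$ and quasi-analytic data, meaning $\sum_n\|M^nz\|^{-1/n}=\infty$. That method optimizes over a whole Krylov subspace and has no constraints. Algorithm (2)–(3) has projections, no memory and prescribed step lengths.

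We answer the question for problems of class $\mu$ (Definition 1), whose starting point and constraint normals satisfy the bound in the abstract.

- If $\sum\mu_n^{-1/2}=\infty$ and $(\mu_n)$ grows at most polynomially, one random sequence satisfying (4) solves each problem of class $\mu$ almost surely (Theorem 1).
- If $\sum\mu_n^{-1/2}<\infty$, there is a problem of class $\mu$ that no choice of steps, and no Krylov method, can solve (Theorem 3).
- The lengths $(k+1)^{-p}$ solve all problems of class $\mu$ exactly in the quasi-analytic case $\sum\mu_n^{-1}=\infty$ (Theorems 2 and 4).

The first statement is the main result. It shows that quasi-analyticity is a limitation of the usual lengths, and that the unchanged algorithm can go past it. For $\mu_n=n^s$, the admissible range grows from $s\le1$ to the optimal range $s\le2$.

The condition $\sum\mu_n^{-1/2}=\infty$ is classical: it is Carleman's condition for the Stieltjes moment problem, and it underlies the notion of a Stieltjes vector [11, 13]. Our lengths modify the arcsine steps of [1, 9, 14], which are tuned to a known bounded spectral interval. Here there is no such interval, and each length is divided by a number $N_k$ that we do not control.

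## 2 Preliminary

Put $H=H_1\times H_2$, $S=C\times Q$ and $G(x,y)=Ax-By$. We assume throughout that $G$ is closed and densely defined. This holds, for example, if $A$ is closed and densely defined and $B$ is bounded. Then $G^*w=(A^*w,-B^*w)$, the operator $M=G^*G$ is self-adjoint and nonnegative, and the solution set $\mathbb S=S\cap\ker G$ is closed and convex.

Let $1\le\mu_1\le\mu_2\le\cdots$, $m_0=1$ and $m_n=\mu_1\cdots\mu_n$. For $h\ge1$ define

$$|z|_h=\sup_{n\ge0}\frac{\|M^nz\|}{h^nm_n},$$

with $|z|_h=\infty$ unless $z\in\bigcap_n\operatorname{dom}M^n$.

**Definition 1** An SEP with starting point $z_1\in S$ is *of class $\mu$* if $\mathbb S\ne\emptyset$ and, for some $h\ge1$,

$$|z_1|_h<\infty,\qquad |z-P_Sz|_h\le h\|z-P_Sz\|\quad\text{for all }z\in H. \tag{5}$$

*Remark 1* If $A$ and $B$ are bounded, (5) holds for all $C$, $Q$ and $z_1$. In general, its second part holds if $S=H$. For large $h$ it also holds if

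$$C=\{x:(\langle x,a_i\rangle)_{i\le l}\in C_0\},\qquad Q=\{y:(\langle y,b_i\rangle)_{i\le l}\in Q_0\},$$

where $C_0,Q_0\subseteq\mathbb R^l$ are closed and convex and all $|(a_i,0)|_h$ and $|(0,b_i)|_h$ are finite. Indeed, $z-P_Sz$ lies in the span of these finitely many vectors, where all norms are equivalent. Some compatibility between $S$ and $M$ is needed, since otherwise a projection can leave $\operatorname{dom}M$.

**Lemma 1** [6] *Let $\mathbb S\neq\emptyset$, and suppose that $\|z_{k+1}-z\|^2\le\|z_k-z\|^2+\epsilon_k$ for all $z\in\mathbb S$, where $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $(z_k)$ is bounded. It converges weakly if all its weak cluster points lie in $\mathbb S$.*

The next lemma collects three classical facts.

**Lemma 2**

(i) (Abel–Dini) *Let $a_k>0$. If $\sum a_k=\infty$ and $s_k=1+a_1+\dots+a_k$, then $\sum a_k/s_k=\infty$ and $\sum a_k/s_k^3<\infty$. If $\sum a_k<\infty$, then $\sum_k\big(a_k/\sum_{j\ge k}a_j\big)=\infty$.*

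(ii) (Ville) *A nonnegative supermartingale starting at $1$ ever exceeds $t>0$ with probability at most $1/t$.*

(iii) (Markov) *On an interval of length $1$, a polynomial $U$ of degree $d$ satisfies $\max|U'|\le2d^2\max|U|$.*

**Lemma 3** [8, Theorem 1.3.5] *Let $a_0\ge a_1\ge\dots>0$ and $\sum a_j\le1$. The infinite convolution $u$ of the uniform densities on $[0,a_j]$ is a smooth probability density supported in $[0,1]$, and $|u^{(n)}|\le2^n/(a_0\cdots a_n)$.*

## 3 The proposed steps

Fix $\gamma\in(0,1)$ and a nonincreasing sequence with $0<\omega_k\le1/(4k)$ and $\sum\omega_k=\infty$. Put

$$\Omega_k=1+\omega_1+\dots+\omega_k,\qquad\varepsilon_k=\omega_k\Omega_k,$$

so that $\omega_k\le\varepsilon_k\le1/2$. Draw independent angles $\varphi_k\in(0,\pi/2]$ with densities proportional to

$$w_k(\varphi)=\max\{0,\,1-(\varepsilon_k/\varphi)^\gamma\},$$

and run (2)–(3) with

$$\varrho_k=\frac{\omega_k^2}{\sin^2\varphi_k}. \tag{6}$$

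*Remark 2* These lengths satisfy (4) almost surely. Since $\varphi_k\ge\varepsilon_k$ and $\sin\varphi\ge\varphi/2$, we have

$$\varrho_k\le4/\Omega_k^2\le4. \tag{7}$$

The integral of $w_k$ lies between $(1-2^{-\gamma})/2$ and $\pi/2$, so the densities are uniformly bounded. Integration over $[2\varepsilon_k,3\varepsilon_k]$ and over $[\varepsilon_k,\pi/2]$ gives, respectively,

$$\mathbb E\varrho_k\ge c\,\omega_k/\Omega_k,\qquad\mathbb E\varrho_k^2\le c'\omega_k/\Omega_k^3,$$

where $c,c'>0$ depend only on $\gamma$. Now apply Lemma 2(i) and the three-series theorem.

*Remark 3* Write $z_k=(x_k,y_k)$. For any lengths, (2)–(3) reads $z_{k+1}=P_S(z_k-\tau_kMz_k)$, with

$$\varrho_k\le\tau_k\|Mz_k\|\le\sqrt2\,\varrho_k. \tag{8}$$

Since $\ker M=\ker G$, the denominator $N_k$ vanishes only at a solution. We count finite termination as convergence.

Put $v_k=z_k-\tau_kMz_k-z_{k+1}$. As $z_k\in S$, we have $\|v_k\|\le\tau_k\|Mz_k\|$. For a problem of class $\mu$, induction shows that all iterates lie in $\bigcap_n\operatorname{dom}M^n$ and that

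$$z_k=\Pi_{1,k}(M)z_1-\sum_{j<k}\Pi_{j+1,k}(M)v_j,\qquad|v_j|_h\le h\tau_j\|Mz_j\|, \tag{9}$$

where $\Pi_{j,k}(\lambda)=\prod_{j\le i<k}(1-\tau_i\lambda)$.

We first identify the only way in which the algorithm can fail. Here $C$ and $Q$ are arbitrary.

**Lemma 4** *Suppose that $\mathbb S\ne\emptyset$, that (4) holds, and that (2)–(3) generates an infinite sequence in $S\cap\operatorname{dom}M$. Then $\sum\tau_k\|Gz_k\|^2<\infty$, and the following hold.*

(i) *If $\sum\tau_k=\infty$, then $(z_k)$ converges weakly to a solution.*

(ii) *If $\sum\tau_k<\infty$, then $(z_k)$ converges strongly. Its limit is a solution if $\inf N_k=0$.*

(iii) *If $S=H$ and the limit is a solution, then $z_k\to P_{\mathbb S}z_1$ strongly.*

*Proof* For $w\in S\cap\operatorname{dom}G$, nonexpansiveness of $P_S$ and (8) give

$$\begin{aligned}\|z_{k+1}-w\|^2&\le\|z_k-w\|^2-2\tau_k\langle Gz_k,Gz_k-Gw\rangle+2\varrho_k^2\\&\le\|z_k-w\|^2-\tau_k(\|Gz_k\|^2-\|Gw\|^2)+2\varrho_k^2.\end{aligned} \tag{10}$$

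Taking $w\in\mathbb S$ shows that $(z_k)$ is bounded and that $\sum\tau_k\|Gz_k\|^2<\infty$.

(i) As in [7], we use a Moreau envelope:

$$\Phi(z)=\min\{\|Gw\|^2+\|z-w\|^2:w\in S\cap\operatorname{dom}G\}.$$

Since $G$ is closed, the minimum is attained and $\Phi$ is convex and continuous, with zero set $\mathbb S$. The minimizer $\hat z_k$ for $z_k$ satisfies $\|G\hat z_k\|^2\le\Phi(z_k)\le\|Gz_k\|^2$. Hence (10) with $w=\hat z_k$ gives $\Phi(z_{k+1})\le\Phi(z_k)+2\varrho_k^2$, and so $\Phi(z_k)$ converges. Its limit is zero because $\liminf\|Gz_k\|=0$. Weak lower semicontinuity of $\Phi$ and Lemma 1 prove (i).

(ii) Put $T_l=\sum_{j\ge l}\tau_j$. By (10) with $w=z_l$,

$$\|z_k-z_l\|^2\le T_l\|Gz_l\|^2+2\sum_{j\ge l}\varrho_j^2\qquad(k\ge l).$$

Since $\sum\tau_l/T_l=\infty$, we have $\liminf T_l\|Gz_l\|^2=0$. Thus $(z_k)$ is Cauchy. If $\inf N_k=0$, then $\|Gz_k\|^2=\langle Mz_k,z_k\rangle\to0$ along a subsequence, and closedness of $G$ puts the limit in $\mathbb S$.

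(iii) The vectors $e_k=z_k-P_{\mathbb S}z_1$ are orthogonal to $\ker G$, so the limit is $P_{\mathbb S}z_1$. Only case (i) needs further proof. For $\delta>0$,

$$\|1_{(\delta,\infty)}(M)e_k\|\le\|z_k-\hat z_k\|+\delta^{-1/2}\|G\hat z_k\|\to0.$$

With $E=1_{(0,\delta]}(M)$, the identity $e_{k+1}=(I-\tau_kM)e_k$ gives $\|Ee_{k+1}\|^2\le\|Ee_k\|^2+2\varrho_k^2$. Therefore $\limsup\|e_k\|^2\le\|Ee_l\|^2+2\sum_{j\ge l}\varrho_j^2$. Let $\delta\to0$ and then $l\to\infty$. □

The next estimate is the reason for the choice (6). It is uniform in $t$, which lets us ignore how $N_k$ varies.

**Lemma 5** *There is $\kappa_0\in(0,1/4]$, depending only on $\gamma$, such that the lengths (6) satisfy*

$$\mathbb E|1-t\varrho_k|^\kappa\le1,\qquad\kappa=\kappa_0L^{-\gamma/2},$$

*whenever $L\ge1$, $0\le t\le L$ and $L\omega_k^2\le1/2$.*

*Proof* We may assume $t>0$. Put $u=t\omega_k^2\le1/2$ and $X(\varphi)=\log|1-u/\sin^2\varphi|$. The identity $\sin^2\varphi-\sin^2\theta=\sin(\varphi+\theta)\sin(\varphi-\theta)$ shows that the integral of $\log|\sin^2\varphi-\sin^2\theta|$ over a period does not depend on $\theta$. Hence

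$$\int_0^{\pi/2}X\,d\varphi=0. \tag{11}$$

Define $\psi\in(0,\pi/6]$ by $\sin^2\psi=u/2$. Then $X>0$ on $(0,\psi)$ and $X\le0$ on $[\psi,\pi/2]$. If $\psi\le\varepsilon_k$, the assertion follows at once.

Suppose $\psi>\varepsilon_k$. Since $w_k$ is nondecreasing, $X\cdot(w_k-w_k(\psi))\le0$. On $[2\psi,3\psi]$ we have $u/\sin^2\varphi\in[2/9,2/3]$, so that

$$X\le-\tfrac29,\qquad w_k-w_k(\psi)\ge(1-2^{-\gamma})(\varepsilon_k/\psi)^\gamma.$$

Also $\psi\le2\omega_k\sqrt L\le2\varepsilon_k\sqrt L$. By (11),

$$\int_0^{\pi/2}Xw_k\,d\varphi\le-\tfrac19(1-2^{-\gamma})\,\psi L^{-\gamma/2}. \tag{12}$$

Next let $F(y)=\log^2|1-y|\cdot\max(1,|1-y|)^{1/4}$. The substitution $s=\sin\varphi/\sqrt u$ gives

$$\int_0^{\pi/3}F(u/\sin^2\varphi)\,d\varphi\le2\sqrt u\int_0^\infty F(s^{-2})\,ds,$$

and the last integral is finite. On $[\pi/3,\pi/2]$ we have $F(u/\sin^2\varphi)\le16u^2$. Since $\sqrt u\le\sqrt2\,\psi$, the integral over $(0,\pi/2]$ is at most $c\psi$, with $c$ absolute.

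For $0<\kappa\le1/4$, Taylor's formula gives $e^{\kappa X}\le1+\kappa X+\kappa^2F(u/\sin^2\varphi)$. Together with (12), this yields

$$\int_0^{\pi/2}(e^{\kappa X}-1)w_k\,d\varphi\le\kappa\psi\Big(c\kappa-\tfrac19(1-2^{-\gamma})L^{-\gamma/2}\Big).$$

The right side is nonpositive if $\kappa_0$ is small enough. □

**Theorem 1** *Suppose that $\sum\mu_n^{-1/2}=\infty$ and that $\mu_n=O(n^q)$ for some $q\ge1$. Then the parameters of (6) can be chosen so that*

$$\gamma<1/q,\qquad\omega_k^2\mu_{2k}\to0. \tag{13}$$

*With any such choice, and for each problem of class $\mu$, the sequence generated by (2)–(3) almost surely converges weakly to a solution. If $S=H$, it almost surely converges strongly to $P_{\mathbb S}z_1$.*

*Proof* The sequence $a_k=\min\{\mu_{2k}^{-1/2},1/(4k)\}$ is nonincreasing, and $\sum a_k=\infty$ by Cauchy condensation. By Lemma 2(i), $\omega_k=a_k/(1+a_1+\dots+a_k)$ is an admissible choice.

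By Remark 2 and Lemma 4, it suffices to show for each integer $a\ge1$ that the event

$$\mathcal E=\Big\{\text{the run is infinite},\ \ T:=\sum\tau_k<\infty,\ \ \inf N_k\ge1/a\Big\}$$

has probability zero. In Steps 1–3 we form $\Pi_{j,k}$ with $\min(a,1/N_i)\varrho_i$ in place of $\tau_i$, and with $0$ once the algorithm has stopped. This changes nothing on $\mathcal E$. The coefficient of $\varrho_i$ now lies in $[0,a]$ and is determined by $\varphi_1,\dots,\varphi_{i-1}$.

For an integer $l\ge1$, put

$$L=al,\qquad n_l=\#\{i:L\omega_i^2>1/2\},\qquad\Gamma_l=\{l-i/l^3:i=0,\dots,l^3\}.$$

**Step 1.** We bound the products of late factors on the grid $\Gamma_l$. Let $\lambda\in\Gamma_l$, $j>n_l$ and $\kappa=\kappa_0L^{-\gamma/2}$. By Lemma 5, $(|\Pi_{j+1,k}(\lambda)|^\kappa)_{k>j}$ is a supermartingale starting at $1$. Hence

$$\mathbb P\Big(\sup_{k>j}|\Pi_{j+1,k}(\lambda)|>e^{l^\gamma}\ \Big|\ \varphi_1,\dots,\varphi_j\Big)\le e^{-\kappa l^\gamma}. \tag{14}$$

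Call $j$ *long* if $\varrho_j>1/L$. This forces $\varphi_j<2\omega_j\sqrt L$ and, by (7), $\Omega_j<2\sqrt L$. Since the densities are uniformly bounded,

$$\sum_j\mathbb P(j\text{ is long})\le c\sqrt L\sum_{j:\,\Omega_j<2\sqrt L}\omega_j\le2cL.$$

So the probability that the event in (14) occurs for some long $j>n_l$ and some $\lambda\in\Gamma_l$ is at most

$$2cal(l^3+1)\exp(-\kappa_0a^{-\gamma/2}l^{\gamma/2}).$$

This is summable in $l$, and the Borel–Cantelli lemma applies.

For $\lambda\in[0,l]$, a factor whose index is not long lies in $[0,1]$, and every factor has modulus at most $4L$. Split a product at its first long index. We find that almost surely, for all large $l$,

$$|\Pi_{j,k}(\lambda)|\le4Le^{l^\gamma}\qquad(n_l<j\le k,\ \lambda\in\Gamma_l). \tag{15}$$

**Step 2.** On $\mathcal E$, we extend (15) to $[l-1,l]$. Write $\Pi_{j,k}=UV$, where $U$ collects the factors with $\tau_il>1/2$. Then $\deg U\le2lT$, while $V>0$ and $|V'/V|\le2T$ on $[l-1,l]$. For $l\ge8T^2$, Lemma 2(iii) gives $\max_{[l-1,l]}|U|\le2\max_{\Gamma_l}|U|$. Consequently

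$$\max_{[l-1,l]}|\Pi_{j,k}|\le2e^{2T}\max_{\Gamma_l}|\Pi_{j,k}|. \tag{16}$$

**Step 3.** We include the early factors. From now on $c$ denotes finite random constants, independent of $j,k,l,n$ and $\lambda$. For $i\le n_l$ and $0\le\lambda\le l$,

$$\max(1,|1-\tau_i\lambda|)\le2L\omega_i^2/\sin^2\varphi_i.$$

The expectations of $(\sin\varphi_i)^{-1/2}$ have a common bound $b$. By independence, $\prod_{i\le n}(\sin\varphi_i)^{-1/2}$ exceeds $(2b)^n$ with probability at most $2^{-n}$. Thus, almost surely, $\prod_{i\le n}(\sin\varphi_i)^{-2}\le c^n$ for all $n$.

Combine this with (15) and (16). Almost surely on $\mathcal E$, for all large $l$, all $\lambda\in[l-1,l]$ and all $j\le k$,

$$\lambda|\Pi_{j,k}(\lambda)|\le e^{3\lambda^\gamma}\prod_{i\le n_l}(c\lambda\omega_i^2).$$

On the remaining bounded interval we use $|\Pi_{j,k}(\lambda)|\le e^{T\lambda}$. Since $xy\le x^2+y^2$, we obtain

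$$\lambda|\Pi_{j,k}(\lambda)|\le c\,e^{6\lambda^\gamma}+\sum_{n\ge0}\prod_{i\le n}(c\lambda\omega_i^2)^2\qquad(\lambda\ge0,\ j\le k). \tag{17}$$

**Step 4.** We bound the gradients on $\mathcal E$. Choose $q<q'<1/\gamma$. Then $e^{6\lambda^\gamma}\le c\sum_{n\ge0}\lambda^n/n^{q'n}$, where $0^0=1$; this is seen from the term $n=\lfloor\lambda^{1/q'}/e\rfloor$. Also $m_{2n}\le\prod_{i\le n}\mu_{2i}^2$. By (17) and the spectral theorem,

$$\|M\Pi_{j,k}(M)v\|\le\Big(c\sum_n\frac{h^nm_n}{n^{q'n}}+\sum_n\prod_{i\le n}(ch\,\omega_i^2\mu_{2i})^2\Big)|v|_h.$$

Both series converge, by $\mu_n=O(n^q)$ and (13). Now (9) gives

$$\|Mz_k\|\le c+c\sum_{j<k}\tau_j\|Mz_j\|,$$

so $\|Mz_k\|\le ce^{cT}$ by the discrete Gronwall inequality. By (8), $\sum\varrho_k<\infty$ almost surely on $\mathcal E$. Remark 2 then shows that $\mathbb P(\mathcal E)=0$. □

*Remark 4* The law of $(\varrho_k)$ does not depend on $A$, $B$, $C$, $Q$, $z_1$ or $h$, but the exceptional null set may. We do not know whether one deterministic sequence can serve the whole class, or whether the assumption of polynomial growth can be dropped.

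For comparison, consider the lengths

$$\varrho_k=(k+1)^{-p},\qquad1/2<p\le1. \tag{18}$$

They are decreasing and convex, and $(k\varrho_k)$ is nondecreasing.

**Theorem 2** *If $\sum\mu_n^{-1}=\infty$, then for each problem of class $\mu$ the sequence generated by (2)–(3) and (18) converges weakly to a solution.*

*Proof* By Lemma 4, it suffices to rule out an infinite run with $\sum\tau_k<\infty$. For such a run put $W(\lambda)=\sum_k\log^+(\tau_k\lambda)$ and $\Lambda_K=3h\mu_{2K}$. Call $K$ *good* if $W(\Lambda_K)\le K$, and *bad* otherwise. Each bad $K$ with $1/\Lambda_K\ge t$ satisfies $K<W(1/t)$. Hence

$$\sum_{K\text{ bad}}\frac1{\Lambda_K}\le\int_0^\infty W(1/t)\,dt=\sum_k\tau_k<\infty.$$

We shall prove that $1/\Lambda_K\le c\tau_K$ for all large good $K$, with $c$ independent of $K$. This contradicts $\sum1/\mu_{2K}=\infty$.

Fix a good $K$, and put $\Lambda=\Lambda_K$, $E=1_{[0,\Lambda]}(M)$ and $b_k=\|EMz_k\|$. For $j\le k\le K$ and $\lambda>\Lambda$ we have $\lambda|\Pi_{j,k}(\lambda)|\le\Lambda e^K(\lambda/\Lambda)^{2K}$. If $K$ is large, (8) and (9) therefore give

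$$\|(I-E)Mz_k\|\le cK\Lambda(e/9)^K\le\Lambda\varrho_k\qquad(k\le K). \tag{19}$$

Moreover, with $c_1=h^2\mu_1$,

$$b_{k+1}\le\|(I-\tau_kM)EMz_k\|+c_1\tau_k\|Mz_k\|.$$

Let $k<K$. If $b_k\le2\Lambda\varrho_k$, this inequality and (8) give $b_{k+1}\le(8+4c_1)\Lambda\varrho_{k+1}$.

If $b_k>2\Lambda\varrho_k$, then $\tau_k\Lambda<1$, $\|Mz_k\|\le2b_k$ and $\tau_kb_k\ge\varrho_k/2$. Put $\eta_k=\tau_k\|Gz_k\|^2$. Since $b_k^2\le\|Gz_k\|\,\|M^{3/2}Ez_k\|$,

$$\|(I-\tau_kM)EMz_k\|^2\le b_k^2-\tau_k\|M^{3/2}Ez_k\|^2\le b_k^2\Big(1-\frac{\varrho_k^2}{4\eta_k}\Big).$$

Thus $b_{k+1}\le b_k\exp(2c_1\tau_k-\varrho_k^2/(8\eta_k))$. We also have

$$\frac{\varrho_k^2}{8\eta_k}+\frac{2\eta_k}{\varrho_1^2}\ge\frac{\varrho_k}{\varrho_1}\ge\frac1k\ge\log\frac{\varrho_k}{\varrho_{k+1}}.$$

It follows that $b_{k+1}/\varrho_{k+1}\le(b_k/\varrho_k)\exp(2c_1\tau_k+2\eta_k/\varrho_1^2)$.

These exponents are summable by Lemma 4, so the two cases together give $b_K\le c\Lambda\varrho_K$. By (8) and (19), $1/\Lambda\le(c+1)\tau_K$. □

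## 4 A demonstration example

One example shows that both series conditions are sharp. Let

$$H_1=H_2=H_3=C=Q=L^2(\mathbb R/2\pi\mathbb Z),\qquad A=\partial=d/dt,\qquad B=I. \tag{20}$$

The solutions are the pairs $(x,x')$. On the frequency $\sigma$, the operator $M$ acts as a matrix of norm $1+\sigma^2$. Hence

$$\|M^nz\|\le\|(1-\partial^2)^nz\|\le2^n(\|z\|+\|\partial^{2n}z\|). \tag{21}$$

**Theorem 3** *If $\sum\mu_n^{-1/2}<\infty$, there is a starting point $z_1$ for which (20) is of class $\mu$ and the weakly closed set*

$$\mathcal K=z_1+\overline{\operatorname{span}}\{Mz_1,M^2z_1,\dots\}$$

*contains no solution. In particular, no choice of real numbers $\tau_k$ makes (2) converge weakly to a solution.*

*Proof* Apply Lemma 3 with $a_0=a_1$ and $a_{2i-1}=a_{2i}=\delta\mu_i^{-1/2}$, where $\delta>0$ is small. Take $z_1=(u,0)$. By (21), the problem is of class $\mu$.

Since $M$ is a differential operator, every element of $\mathcal K$ is supported in $[0,1]$. Also $\mathcal K\subseteq z_1+(\ker G)^\perp$, so a solution in $\mathcal K$ would equal $P_{\mathbb S}z_1=(x,x')$, where $x-x''=u$. But $x$ is the periodic convolution of $u$ with the positive kernel $\cosh(t-\pi)/(2\sinh\pi)$, $0\le t\le2\pi$. Thus $x>0$ everywhere, a contradiction. □

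**Theorem 4** *If $\sum\mu_n^{-1}<\infty$, then for each sequence (18) there is a starting point for which (20) is of class $\mu$ and the iterates of (2)–(3) converge strongly to a point that is not a solution.*

Normalized gradient steps tend to oscillate along the top eigenvector of a matrix [2]. We pass such an oscillation from one frequency to the next, indefinitely.

*Proof* Put $\sigma_i=100^i$, $\lambda_i=1+\sigma_i^2$, $u_i=\pi^{-1/2}\sin(\sigma_it)$ and $R=5000$. Then $R\le\lambda_{i+1}/\lambda_i\le2R$ for $i\ge1$. We take

$$x_1=\sum_i(\lambda_i/\sigma_i^2)\,a_1(i)\,u_i,\qquad y_1=0,\qquad a_1(i)\ge0.$$

Here $r_{k+1}=(I-\tau_k(1-\partial^2))r_k$ and $\|r_k\|\le\|A^*r_k\|$. So the numbers $a_k(i)=|\langle A^*r_k,u_i\rangle|/\lambda_i$ and the steps are determined by

$$a_{k+1}(i)=|1-\tau_k\lambda_i|\,a_k(i),\qquad\tau_k^2\sum_i\lambda_i^2a_k(i)^2=\varrho_k^2. \tag{22}$$

We construct a solution of (22) with $\sum\tau_k<\infty$.

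**Step 1.** We choose blocks of indices. Let $n_j=1+\#\{n:\mu_n\le\lambda_j\}$. Then $\sum n_j/\lambda_j<\infty$, because $\sum_{j:\lambda_j\ge\mu_n}1/\lambda_j\le2/\mu_n$. Put

$$L_i=\sup_j\,n_j\min\{2^{i-j},(4R)^{i-j}\}.$$

Summing geometric series gives $\sum L_i/\lambda_i\le3\sum n_j/\lambda_j$. Also $L_i\ge n_i$ and $2\le L_{i+1}/L_i\le4R$. For an integer $\nu>R^2$, set $K_i=\nu2^{\lceil\log_2L_i\rceil}$ and $I_i=\{K_i,\dots,K_{i+1}-1\}$. Then

$$2K_i\le K_{i+1}\le8RK_i,\qquad\sum_iK_{i+1}/\lambda_i<\infty. \tag{23}$$

Take $\nu$ so large that

$$\Big(\sup_i\frac{K_{i+1}}{\lambda_i}\Big)\sum_l\lambda_le^{-K_{l+1}/(2R)}\le\frac1R. \tag{24}$$

This is possible because the first factor is linear in $\nu$ and the second decays exponentially.

Let $\alpha_k=\sum_{j\ge0}(-1)^j\varrho_{k+j}$. Then $\alpha_k+\alpha_{k+1}=\varrho_k$, and $(\alpha_k)$ is nonincreasing by convexity. Hence, for $k\ge K_1$,

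$$\varrho_k/2\le\alpha_k\le\varrho_{k-1}/2,\qquad0\le\alpha_k-\alpha_{k+1}\le\varrho_k/R^2. \tag{25}$$

**Step 2.** We run the recursion with a prescribed contribution from the higher frequencies. Let $\mathcal B$ be the set of sequences $(f_k)_{k\ge K_1}$ with

$$0\le f_k\le\tfrac12\varrho_kR^{\,k+1-K_{i+1}}\qquad(k\in I_i).$$

Fix $f\in\mathcal B$. Introduce frequency $i$ at time $K_i$ with $a_{K_i}(i)=\alpha_{K_i}$, and update it by the first equation in (22). For $k\in I_i$, define the step by

$$s_k=a_k(i),\qquad\beta_k^2=\sum_{l<i}\frac{\lambda_l^2}{\lambda_i^2}a_k(l)^2,\qquad\tau_k\lambda_i=\frac{\varrho_k}{\sqrt{s_k^2+\beta_k^2+f_k^2}}.$$

We prove by induction on $k$ that

$$\beta_k\le2\varrho_k/R,\qquad|s_k-\alpha_k|\le\varrho_k/25. \tag{26}$$

At any $k\in I_i$ where (26) holds, we have

$$0.46\varrho_k\le s_k\le0.55\varrho_k,\qquad\tfrac43\le\tau_k\lambda_i\le3,\qquad0<a_{k+1}(i)\le\varrho_k-s_k\le\varrho_{k+1}. \tag{27}$$

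Consider first $\beta_k$. During $I_i$, each amplitude with $l<i$ is multiplied by factors in $(0,1)$, so $\beta_k$ does not increase. For $l=i-1$ the factor is at most $1-1/(2R)\le\varrho_{k+1}/\varrho_k$. Therefore $a_k(i-1)\le\varrho_k$, and $a_k(l)\le\varrho_1e^{-K_{l+1}/(2R)}$ for $l\le i-2$. Since $\varrho_1\le K_{i+1}\varrho_k$, (24) gives the first bound in (26).

For the second, put $d_k=\alpha_k-s_k$ and $\eta=\varrho_{K_i}/R^2$. If $k,k+1\in I_i$, then $d_k+d_{k+1}=g_k+e_k$, where

$$g_k=\varrho_k-\frac{\varrho_ks_k}{\sqrt{s_k^2+\beta_k^2}},\qquad e_k=\frac{\varrho_ks_k}{\sqrt{s_k^2+\beta_k^2}}-\frac{\varrho_ks_k}{\sqrt{s_k^2+\beta_k^2+f_k^2}}.$$

By (26) and (27),

$$0\le g_k\le\frac{\varrho_k\beta_k^2}{2s_k^2}\le10\eta,\qquad0\le e_k\le\frac{\varrho_kf_k^2}{2s_k^2}\le\varrho_kR^{2(k+1-K_{i+1})}.$$

The last bounds add up to at most $2\eta$ over $K_i\le k\le K_{i+1}-2$. Within the same induction we show that

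$$d_k\le11\eta+\sum_{K_i\le j<k}e_j\qquad(k\in I_i). \tag{28}$$

This holds for the first two indices of $I_i$, since $d_{K_i}=0$. To pass to $k+2$, distinguish two cases.

- If $s_k\le s_{k+1}$, then $g_{k+1}\le g_k$. Hence $d_{k+2}\le d_k+e_{k+1}$.
- If $s_k>s_{k+1}$, then $2d_{k+1}\ge d_{k+1}-d_k\ge-\eta$ by (25). Hence $d_{k+2}\le11\eta+e_{k+1}$.

This proves (28). Since $d_{k+1}\ge-d_k$, we get $|d_k|\le13\eta\le104\varrho_k/R<\varrho_k/25$, using (23). The induction is complete.

**Step 3.** We make the prescribed contribution the true one. For $K_1\le k<K_j$, define backwards $a_k(j)=a_{k+1}(j)/(\tau_k\lambda_j-1)$. If $k\in I_i$ and $j>i$, then (27) gives

$$\tau_k\lambda_j-1\ge1.3\,\lambda_j/\lambda_i\ge R. \tag{29}$$

Since $\alpha_{K_j}\le\varrho_k/2$, it follows that $(\lambda_j/\lambda_i)a_k(j)\le\varrho_kR^{\,k+1-K_j}/2.6$. Thus

$$\tilde f_k=\Big(\sum_{j>i}\frac{\lambda_j^2}{\lambda_i^2}a_k(j)^2\Big)^{1/2}\qquad(k\in I_i)$$

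defines an element of $\mathcal B$. Each term depends continuously on finitely many coordinates of $f$, and the series converges uniformly in $f$. So $f\mapsto\tilde f$ is continuous in the product topology, in which $\mathcal B$ is compact and convex. By the Schauder–Tychonoff theorem it has a fixed point. For this fixed point, (22) holds for all $k\ge K_1$.

**Step 4.** We recover the starting point. For $j\ge0$, put $\ell_j=\lambda_l$ if $K_1+j\in I_l$. Then $\ell_0=\lambda_1$ and $\ell_j\le\lambda_1\mu_j$ for $j\ge1$. Indeed, if $l\ge2$, then $j\ge K_l/2\ge n_l$, so $\mu_j>\lambda_l$. By (29), for every $n\ge0$,

$$a_{K_1}(i)\le\prod_{0\le j<K_i-K_1}\frac{\ell_j}{\lambda_i}\le\prod_{j=0}^n\frac{\ell_j}{\lambda_i}\le\Big(\frac{\lambda_1}{\lambda_i}\Big)^{n+1}m_n. \tag{30}$$

The middle inequality holds because the first product consists of exactly the factors below $1$.

At $k=K_1$ we have $a_k(1)>0$ and $\sum_ia_k(i)^2\le s_k^2+f_k^2<\varrho_k^2$. Suppose that $a_{k+1}(1)>0$ and $\sum_ia_{k+1}(i)^2<\varrho_{k+1}^2$ for some $1\le k<K_1$. On $(1/\lambda_1,\infty)$, the continuous function

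$$\tau\mapsto\sum_i\Big(\frac{\tau\lambda_i}{\tau\lambda_i-1}\Big)^2a_{k+1}(i)^2$$

decreases from $\infty$ to a limit below $\varrho_k^2$. Choose $\tau_k$ where it equals $\varrho_k^2$, and put $a_k(i)=a_{k+1}(i)/(\tau_k\lambda_i-1)$. Then (22) holds at $k$, and again $a_k(1)>0$ and $\sum_ia_k(i)^2<\varrho_k^2$.

After finitely many such steps we reach $k=1$, with $a_1(i)\le c\,a_{K_1}(i)$ for a constant $c$. By (21) and (30), the resulting problem is of class $\mu$.

Finally, (23) and (27) give $\sum\tau_k<\infty$, so $(z_k)$ has a strong limit $z$ by Lemma 4. For $k\ge K_2$ the factors $1-\tau_k\lambda_1$ lie in $(0,1)$, and their product is positive. Hence

$$|\langle z,G^*Au_1\rangle|=\lambda_1\lim_ka_k(1)>0,$$

and $z\notin\ker G$. □

*Remark 5* By (21), every real-analytic starting pair makes (20) a problem of class $\mu_n=n^2$. So the lengths (6) with

$$\gamma=\frac13,\qquad\omega_k=\frac1{4k\log(k+2)}$$

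give almost sure strong convergence to the nearest solution from each real-analytic start. By Remark 1, almost sure weak convergence to a solution persists if $C$ and $Q$ are polyhedra with real-analytic normals, the problem is consistent and $z_1\in S$. In contrast, Theorem 4 with $\mu_n=n^{3/2}$ shows that each sequence (18) fails from some start $(x_1,0)$ in which $x_1$ is an entire function.
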